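# A Nearly Tight Lower Bound for Large-Batch Output Perturbation with Positional Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lee and Kifer make SGD Rényi differentially private by permuting the data once, forming $m$ mini-batches, and perturbing the output. They calibrate the noise to a vector of sensitivities, one for each batch in which the differing record can land. We ask how fast any algorithm can be under this accounting, if it sees only mini-batch gradients and has a fixed query budget.

For smooth, strongly convex losses with condition number $\kappa$, we prove that $\Omega(m+\sqrt{m\kappa})$ queries are needed to be accurate with noise within a constant factor of the standard level. The bound holds for adaptive randomized algorithms, batches of size $\Omega(\kappa)$, and dimension above a polynomial in $m$ and $\kappa$.

For polynomially large batches, we match the bound up to a factor $\log n$. In that regime we also show that accounting for the randomness of the whole permutation reduces the cost to $O(m+\sqrt\kappa\log n)$ queries. The two forms of randomized sensitivity are therefore polynomially separated.

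## 1 INTRODUCTION

Output perturbation is among the simplest ways to train a private model: run an optimizer, then add noise in proportion to its sensitivity [7, 26, 27, 18]. Chen, Lee and Kifer [8] refined this recipe for mini-batch SGD. After a random permutation, the record on which two datasets differ lies in a uniformly random batch $j$. They bound the worst-case sensitivity $\Delta[j]$ for each $j$ and average over $j$ inside the Rényi divergence. We call this *positional accounting*.

They also add averaging and restarts to speed up SGD, and one might hope to go much further. With steps of size $O(1/L)$, SGD needs on the order of $\kappa$ updates. Without privacy, large random batches allow about $\sqrt\kappa$ updates in a single pass [11]. Can some optimizer do the same while keeping the sensitivities $\Delta[j]$ small?

In this paper we show that none can. If a method makes $T$ mini-batch queries, which cost as much as $T/m$ epochs, then positional accounting at the standard noise level forces
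$$(\text{queries})\times(\text{epochs})=\Omega(\kappa).$$
We make three contributions, all for methods that permute once and have a fixed budget of mini-batch gradient queries.

- We prove that $T=\Omega(m+\sqrt{m\kappa})$ for batches of size $\Omega(\kappa)$ and polynomially large dimension. The losses are quadratic, and accuracy is required only on datasets of identical records (Proposition 1).
- We attain $T=O((m+\sqrt{m\kappa})\log n)$ with sensitivity of the standard order for every permutation. For polynomially large batches, the optimization error is as small as the sensitivity (Propositions 2 and 3).
- For polynomially large batches, we give a Rényi private algorithm with $T=O(m+\sqrt\kappa\log n)$ and noise arbitrarily close to the standard level. Its analysis averages over the whole permutation (Proposition 4).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 presents the lower bound and Section 5 the algorithms. Complete proofs are in the supplementary material after the references.

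## 2 RELATED WORK

Output perturbation was analyzed for exact minimizers by Chaudhuri et al. [7], for gradient descent by Zhang et al. [27], and for permuted SGD by Wu et al. [26]. Lowy and Razaviyayn [18] combined it with general solvers.

Sensitivity is closely related to uniform stability. Chen et al. [9] studied its trade-off with convergence. Attia and Koren showed that Nesterov's method is exponentially unstable [3], but that another full-batch method is stable and accelerated up to logarithmic factors [4]. To our knowledge, no polynomial cost of stability was known to hold for all algorithms on smooth losses. We obtain one for mini-batches.

The closest lower bounds are those for finite sums. Agarwal and Bottou [1] and Woodworth and Srebro [25] proved bounds of the form $m+\sqrt{m\kappa}$ for algorithms that must be accurate on $m$ *arbitrary* functions. These do not apply here, because a random permutation makes large batches nearly identical. Indeed, Proposition 4 beats that rate. Our bound comes from the sensitivity requirement.

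Menart and Nikolov [19] bound the gradient complexity of private optimization in terms of dimension and accuracy. Choquette-Choo et al. [10] obtain large-batch acceleration by adding noise during training, which is outside our model.

We use several known ideas. The lower bound combines resisting oracles [21], the polynomial view of finite-sum methods [2], and moment matching [17]. Algorithm 1 is the incremental proximal method [5, 24]. Algorithm 2 adds control variates [14], random rounding [13], and weights based on the distance to a cell boundary [16]. Algorithm 3 is the surrogate iteration of [23, 15]; our contribution there is the privacy analysis.

## 3 PRELIMINARIES

Norms are Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive absolute constants.

### 3.1 Convex Empirical Risk Minimization

Let $\Theta\subset\mathbb R^p$ be closed and convex. For a dataset $D=(d_1,\dots,d_n)$ with $n\ge2$, let $w^*$ minimize $F(w)=\frac1n\sum_i f(w,d_i)$ over $\Theta$. Neighboring datasets differ in one record.

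As in [8], each loss is $L$-smooth and $\mu$-strongly convex, with gradient norm at most $R$ on $\Theta$. Put
$$\kappa=\frac L\mu,\qquad \Delta_*=\frac{2R}{n\mu}.$$
The quantity $\Delta_*$ is the standard bound on the sensitivity of $w^*$. It is also the bound for gradient descent in [8, Proposition 2].

### 3.2 Mini-batch Methods

The data are permuted uniformly and split into batches $B_1,\dots,B_m$ of size $\nu=n/m$. We write $f_{B_j}$ for the average loss on $B_j$.

**Definition 1** (Mini-batch method). *A $T$-query method $\mathcal A$ uses coins $\omega$ that are independent of the permutation. On every input and for every $\omega$, it makes at most $T$ adaptive queries $(j,w)$, receives $\nabla f_{B_j}(w)$ for each, and outputs a vector.*

Memory and computation are unrestricted. The definition includes the algorithms of [8], as well as momentum, variance reduction and quasi-Newton methods.

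### 3.3 Two Ways to Account for Privacy

A mechanism is $(\alpha,\epsilon)$-RDP if its output distributions on neighbors have Rényi divergence of order $\alpha>1$ at most $\epsilon$ [20]. We release the output of $\mathcal A$ plus $\mathcal N(0,\sigma^2I)$. At sensitivity $\Delta_*$, the Gaussian mechanism uses the *standard level*
$$\sigma_*^2=\frac{\alpha\Delta_*^2}{2\epsilon}.$$

Lemma 3 of [8] and the formula for the divergence of two Gaussians give the following criterion.

**Lemma 1** ([8]). *For neighbors $D,D'$, let $\Delta$ be the distance between the two outputs of $\mathcal A$ under a common permutation and common coins. The release is $(\alpha,\epsilon)$-RDP if every such pair satisfies*
$$\mathbb E\exp\!\Big(\frac{\alpha(\alpha-1)\Delta^2}{2\sigma^2}\Big)\le e^{(\alpha-1)\epsilon}.\tag{1}$$

Positional accounting keeps the position of the differing record random and takes the worst case over the contents of the batches.

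**Definition 2** (Positional accounting). *Let $\Delta_\omega[j]$ be the supremum, over all sequences of batches, of the change in the output caused by replacing one record of batch $j$. The method is positionally certified at noise level $\sigma$ if*
$$\mathbb E_\omega\,\frac1m\sum_{j=1}^m\exp\!\Big(\frac{\alpha(\alpha-1)\Delta_\omega[j]^2}{2\sigma^2}\Big)\le e^{(\alpha-1)\epsilon}.\tag{2}$$

This is the condition of [8, Proposition 3], with exact sensitivities in place of numerical upper bounds. Calibration to the ordinary worst-case sensitivity also satisfies it. By Jensen's inequality, (2) with $\sigma\le S\sigma_*$ implies
$$\mathbb E_\omega\,\frac1m\sum_{j=1}^m\Delta_\omega[j]^2\le S^2\Delta_*^2.\tag{3}$$

## 4 LOWER BOUND

### 4.1 Quadratic Records

Let $\Theta$ be the ball of radius $R/(2L)$ about the origin. A record is a pair $(H,b)$ with $\mu I\preceq H\preceq LI$ and $\|b\|\le R/2$, and its loss is
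$$f(w,(H,b))=\tfrac12w^\top Hw-b^\top w.\tag{4}$$
These losses satisfy all the conditions of [8]. We allow queries anywhere in $\mathbb R^p$.

For the analysis, rescale so that $\mu=1$ and $\Theta$ is the unit ball. Then $L=\kappa$, $R=2\kappa$ and $\Delta_*=4\kappa/n$.

A *model* is a tuple $Q=(H_1,\dots,H_m;b)$ with $2I\preceq H_j\preceq\frac\kappa2I$ and $\|b\|\le1$. It represents batches with gradients $H_jw-b$. Since the method sees only batch averages, small sensitivity makes its output vary slowly with the model, even if its queries do not.

**Lemma 2.** *Let $\nu\ge\kappa\ge8$. Fix $\omega$ and put $S_j=\Delta_\omega[j]/\Delta_*$. Any two models satisfy*
$$\|\mathcal A(Q)-\mathcal A(Q')\|\le\frac{16}m\sum_{j=1}^mS_j\Big(\|H_j-H_j'\|+\|b-b'\|+\frac\kappa\nu\Big).$$

### 4.2 Hiding the Curvature

An accurate method must distinguish curvature $2$ from curvature $4$ in the direction of $b$. This is easy when $b$ is an eigenvector. However, a very small component of $b$ in other eigenspaces conceals the difference from $K$ queries.

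**Lemma 3.** *For $\kappa\ge8$ and any integer $K\ge0$, there are finitely supported probability measures $\pi_0,\pi_1$ on $[2,\kappa/2]$ with equal moments up to degree $2K$, such that $\pi_0(\{2\})$ and $\pi_1(\{4\})$ are both at least $1-32K^2/\kappa$.*

Taking a product over the batches, the concealing component has norm $O(\sqrt{mK^2/\kappa})$. Most batches receive $K=O(T/m)$ queries, so this norm is small when $T\ll\sqrt{m\kappa}$. We obtain two models on which the method gives the same output.

Now remove the concealing component and correct the few heavily queried batches. By Lemma 2, the output barely moves. The batches still differ greatly, but only on a subspace that the method no longer finds. It therefore behaves as it would on identical records and must report the right curvature in both cases. This contradiction gives our main result.

**Proposition 1.** *Let $\kappa\ge8$, $S\ge1$, $\nu\ge C\kappa S$ and $p\ge C(\kappa S(m+\kappa))^3$. Let $\mathcal A$ be a $T$-query method for the losses (4). Suppose that:*

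1. *on every dataset of identical records, its output before noise is within $R/(32L)$ of $w^*$ with probability at least $3/4$;*
2. *it satisfies (3), as it does if it is positionally certified at some $\sigma\le S\sigma_*$.*

*Then*
$$T\ge c\Big(\frac m{S^2}+\frac{\sqrt{m\kappa}}{S^3}\Big).$$

The accuracy required is one sixteenth of the radius of $\Theta$. The dimension required does not grow with $\nu$, so the bound persists when the privacy noise itself is negligible.

## 5 ALGORITHMS

We return to the general losses and domains of Section 3.1. Each minimization below is solved to distance $\Delta_*/(mn)$ by a deterministic accelerated method. Define
$$G_j(w)=\nabla f_{B_j}(w)-\nabla F(w).$$
All the vectors $G_j(w)$ at one point $w$ can be computed with $m$ queries.

### 5.1 Proximal Sweep

Acceleration does not harm sensitivity if it is used only to solve a subproblem on one batch to high accuracy. With the weights below, every batch has the same bound on its influence.

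**Algorithm 1: Sweep**$(u_1,\dots,u_m)$

1. Fix any $w_0\in\Theta$.
2. For $j=1,\dots,m$, set
$$w_j=\arg\min_{w\in\Theta}\ f_{B_j}(w)-u_j^\top w+\tfrac{(j-1)\mu}2\|w-w_{j-1}\|^2.$$
3. Return $w_m$.

**Proposition 2.** *Sweep$(0,\dots,0)$ makes $O((m+\sqrt{m\kappa})\log n)$ queries. It has $\Delta[j]\le(1+2/n)\Delta_*$ for all $j$, and its expected distance to $w^*$ is at most $2R/(\mu\sqrt\nu)$.*

Thus Proposition 1 is tight up to $\log n$ for constant $S\ge2$ and $\nu\ge C\kappa^2$.

### 5.2 Sweeps with Rounded Control Variates

For an optimization error as small as $\Delta_*$, we use the similarity of random batches.

**Lemma 4.** *Fix a dataset and $t\ge1$, and put $\theta=C\kappa\sqrt{(p\log n+t)/\nu}$. With probability at least $1-e^{-t}$ over the permutation, all $j$ and all $w\in\Theta$ satisfy*
$$\|G_j(w^*)\|\le\theta R,\qquad\|G_j(w)-G_j(w^*)\|\le\theta\mu\max\{\|w-w^*\|,\Delta_*\}.$$

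This suggests repeating the sweep with $u_j=G_j(x)$, where $x$ is the previous output. On a bad permutation, that could amplify a change in $x$ by a factor growing with $\kappa$. We therefore round $x$ and switch the correction off gradually near the discontinuities of the rounding.

Below, $\vartheta=18p^{3/2}\theta$ with $t=3$, and $\mathrm{clip}_r$ is projection onto the ball of radius $r$ about the origin.

**Algorithm 2: Rounded sweeps**

1. Set $x=\text{Sweep}(0,\dots,0)$.
2. For $k=1,2$, with $r=\vartheta^kn\Delta_*$:
   - Draw a uniformly shifted grid of cubes of side $32pr$.
   - Let $z$ be the projection onto $\Theta$ of the center of the cube containing $x$.
   - Set $\chi=\min\{1,\ \mathrm{dist}(x,\text{cube boundaries})/r\}$.
   - Set $y=\text{Sweep}(G_1(z),\dots,G_m(z))$.
   - Replace $x$ by $x+\chi\,\mathrm{clip}_{2r}(y-x)$.
3. Return $x$.

**Proposition 3.** *Algorithm 2 makes $O((m+\sqrt{m\kappa})\log n)$ queries and has $\Delta_\omega[j]\le52\Delta_*$ for all $\omega,j$. If $\nu\ge Cm^2\kappa^6p^{12}\log^3n$, its output is within $\Delta_*$ of $w^*$ with probability at least $3/4$.*

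### 5.3 Using the Whole Permutation

To beat Proposition 1, a method must have large sensitivity on some sequences of batches. Criterion (1) permits this if those sequences are rare enough to offset an exponential penalty. The next algorithm keeps its worst-case sensitivity within a factor $O(m\kappa^2)$ of $\Delta_*$, while bad permutations become rarer as $\nu$ grows.

**Algorithm 3: Surrogate iteration**

1. Fix any $x_0\in\Theta$.
2. For $k=0,1,2$, set $x_{k+1}=\arg\min_{w\in\Theta}f_{B_1}(w)-G_1(x_k)^\top w$.
3. Return $x_3$.

**Proposition 4.** *Let $\xi\in(0,1]$, $\beta=(\alpha-1)\epsilon>0$ and $t=784\beta m^2\kappa^4+\log(4+8/(\beta\xi))$. Suppose that*
$$\nu\ge C\xi^{-2}m^2\kappa^6(p\log n+t)^3.$$
*Algorithm 3 makes $3m+O(\sqrt\kappa\log n)$ queries, and $\|x_3-w^*\|\le\xi\Delta_*/4$ with probability at least $1-e^{-t}\ge3/4$. With noise $\sigma=(1+\xi)\sigma_*$, it is $(\alpha,\epsilon)$-RDP.*

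For example, fix $\alpha$ and $\epsilon$ and take $m=\lceil\sqrt\kappa\rceil$. Choose $p$, and then $\nu$, to be sufficiently large polynomials in $\kappa$. At noise level $2\sigma_*$, Algorithm 3 uses $O(\sqrt\kappa\log\kappa)$ queries on the losses (4). Every equally accurate method that is positionally certified at that level uses $\Omega(\kappa^{3/4})$.

## 6 CONCLUSIONS

For polynomially large batches and dimension, positional accounting at a constant multiple of the standard noise has query complexity $m+\sqrt{m\kappa}$, up to a factor $\log n$. Averaging over the whole permutation gives a polynomial improvement.

The lower bound does not cover methods that inspect individual records, form new batches, or run longer on unlucky permutations. We have not optimized its dependence on $S$, its constants, or the large batch sizes in Propositions 3 and 4.

# Supplementary Material

## A PROOFS FOR SECTION 4

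### A.1 Proof of Lemma 2

Consider a batch with average $(H,b)$, where $2I\preceq H\preceq\frac\kappa2I$ and $\|b\|\le1$. Realize it by one record $(\frac\kappa2I,b)$ and $\nu-1$ copies of
$$\Big(\frac{\nu H-\frac\kappa2I}{\nu-1},\ b\Big).$$
These are valid records because $\nu\ge\kappa$.

Suppose $\|H'-H\|+\|b'-b\|\le\kappa/(4\nu)$. Then $(\frac\kappa2I+\nu(H'-H),\ b+\nu(b'-b))$ is a valid record. Substituting it for the first record changes the average to $(H',b')$. In batch $j$, this moves the output by at most $S_j\Delta_*=4\kappa S_j/(m\nu)$.

The output depends only on the averages, so we may choose a new realization after each such step. The segment from $(H_j,b)$ to $(H_j',b')$ takes at most
$$1+\frac{4\nu}\kappa\big(\|H_j-H_j'\|+\|b-b'\|\big)$$
steps. Treating the batches in turn and summing proves the lemma. ∎

### A.2 Proof of Lemma 3

Markov's inequality [6] states that a polynomial $\phi$ of degree at most $k$ on an interval $J$ satisfies $\max_J|\phi'|\le2k^2|J|^{-1}\max_J|\phi|$. The interval $J=[2,\kappa/2]$ has length at least $\kappa/4$. Hence, for degree at most $2K$,
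$$|\phi(4)-\phi(2)|\le\frac{64K^2}\kappa\max_J|\phi|.$$

On this finite-dimensional space, the dual unit ball is the convex hull of the signed point evaluations. So there are finitely supported nonnegative measures $\rho_+,\rho_-$ on $J$, of combined mass at most $64K^2/\kappa$, such that
$$\phi(4)-\phi(2)=\int\phi\,d\rho_+-\int\phi\,d\rho_-.$$
Taking $\phi=1$ shows that they have a common mass $a\le32K^2/\kappa$. Let $\pi_0$ be $\rho_+$ plus a unit mass at $2$, and let $\pi_1$ be $\rho_-$ plus a unit mass at $4$, each divided by $1+a$. ∎

### A.3 Proof of Proposition 1

In the normalization of Section 4.1, the required accuracy is $1/16$. Put
$$\delta=\frac1{2^{16}S},\qquad\eta=\frac\delta\kappa,\qquad K=\Big\lfloor\frac T{\delta^2m}\Big\rfloor,\qquad N=T+2.$$
Suppose for contradiction that $T<\max\{\delta^2m,\ \delta^3\sqrt{m\kappa}\}$. Then $mK^2/\kappa\le\delta^2$ and $N\le m+\kappa$. For $C$ large enough, the hypotheses give $\kappa/\nu\le\delta$ and $p\ge C'(N/\eta)^3$, with $C'$ as large as we need.

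For a unit vector $v$ and $i\in\{0,1\}$, let $I_i(v)$ be the model with $b=v$ and all $H_j=2I+2i\,vv^\top$. It is realized by identical records. Its minimizer is $v/2$ for $i=0$ and $v/4$ for $i=1$.

**Step 1: a resisting oracle.** Take $\pi_0,\pi_1$ from Lemma 3. Let $\Pi_0=\pi_0^{\otimes m}$, with coordinates $\lambda_1,\dots,\lambda_m$. Draw $z_0,\dots,z_{N-1}$ from $\mathcal N(0,I/p)$, independently of each other and of $\omega$.

To *create* $e_k$ means to project $z_k$ onto the orthogonal complement of all earlier $e$'s and all query points so far, and then normalize. We maintain vectors $e_0,\dots,e_\ell$ and polynomials $\phi_0,\dots,\phi_\ell$ that are orthonormal in $L^2(\Pi_0)$. Initially $\phi_0=1$ and $e_0=z_0/\|z_0\|$.

Answer a query $(j,w)$ as follows.

1. Form $\phi=\sum_k(e_k^\top w)\phi_k$.
2. If $(\lambda_j-2)\phi$ lies outside the current span in $L^2(\Pi_0)$, append one polynomial by Gram–Schmidt and create the next vector.
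3. Expand
$$(\lambda_j-2)\phi=\sum_kc_k\phi_k\quad\text{in }L^2(\Pi_0),\tag{5}$$
and return $2w+\sum_kc_ke_k-e_0$.

At the end, $\ell\le T$. Create the remaining vectors and put $E=[e_0,\dots,e_{N-1}]$. Every query point is orthogonal to all vectors created after it.

Call a batch *heavy* if it received more than $K$ queries, and *light* otherwise. Fewer than $\delta^2m$ batches are heavy. By induction, every polynomial above has degree in $\lambda_j$ at most the number of queries to batch $j$.

**Step 2: two models that fit the run.** Let $\Pi_1$ be the product measure with factor $\pi_0$ on heavy coordinates and $\pi_1$ on light coordinates. The measures $\Pi_0,\Pi_1$ define the same inner product on polynomials of degree at most $K$ in each light coordinate. Therefore the $\phi_k$ are orthonormal in $L^2(\Pi_1)$, and (5) holds there too.

The measure $\Pi_i$ has an atom at the point whose heavy coordinates equal $2$ and whose light coordinates equal $2+2i$. Its mass is at least $1-32mK^2/\kappa\ge1-32\delta^2$. Let $\psi_i$ be its indicator, normalized in $L^2(\Pi_i)$. Then
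$$\|\psi_i-1\|^2\le2-2\sqrt{1-32\delta^2}\le64\delta^2.$$

Extend $\phi_0,\dots,\phi_\ell$ to an orthonormal basis of their span together with $\psi_i$. In this basis, let $a_i$ represent $\psi_i$, and let $M_j^i$ represent multiplication by $\lambda_j-2$ followed by orthogonal projection onto that span. Pad both with zeros to dimension $N$. Then
$$0\preceq M_j^i\preceq(\kappa/2-2)I,\qquad\|Ea_i-e_0\|\le8\delta.$$

Define the model $Q_i$ by $H_j=2I+EM_j^iE^\top$ and $b=e_0$. By (5) and the orthogonality noted in Step 1, both models reproduce every answer. Hence
$$\mathcal A(Q_0)=\mathcal A(Q_1).\tag{6}$$

Since $\psi_i$ is an eigenfunction of each multiplication operator, we can write
$$M_j^i=\tau_j^i\,a_ia_i^\top+Y_j^i,\qquad Y_j^ia_i=0,\qquad0\preceq Y_j^i\preceq(\kappa/2-2)I.$$
Here $\tau_j^i=2i$ for light $j$, and $\tau_j^i=0$ for heavy $j$.

**Step 3: fixing the randomness.** Let $U$ be obtained from $z_0,\dots,z_{N-1}$ by ordinary Gram–Schmidt. It is a uniformly random isometry from $\mathbb R^N$ into $\mathbb R^p$, independent of $\omega$.

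Fix an $\eta$-net $\mathcal V$ of the unit sphere of $\mathbb R^N$ with at most $(3/\eta)^N$ points. For $a\in\mathcal V$, let $X_{a,i}$ be the span of $Ua$ and the query points of $\mathcal A$ on $I_i(Ua)$. Write its orthogonal projector as $(Ua)(Ua)^\top+W_{a,i}$, where $W_{a,i}$ is a projector of rank at most $T$.

We claim that the following hold together with positive probability:

- (a) $\frac1m\sum_jS_j^2\le16S^2$.
- (b) $\mathcal A$ has error at most $1/16$ on both $I_0(e_0)$ and $I_1(e_0)$.
- (c) $\|E-U\|\le\eta$.
- (d) $\|W_{a,i}U\|\le\eta$ for all $a\in\mathcal V$ and both $i$.

By (3), event (a) fails with probability at most $1/16$. Since $e_0$ is independent of $\omega$, event (b) fails with probability at most $1/2$.

For (c), creating $e_k$ removes the component of $z_k$ in an independent subspace of some dimension $q\le2N-1$. If $z_k^\perp$ is the remainder, then conditionally on that subspace,
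$$\mathbb E\|e_k-z_k\|^2\le\frac qp+\mathbb E\big(1-\|z_k^\perp\|^2\big)^2\le\frac qp+\frac{q^2}{p^2}+\frac2p\le\frac{4N}p.$$
The same bound holds for the columns of $U$. Thus $\mathbb E\|E-U\|^2\le16N^2/p$, and (c) fails with probability at most $1/16$.

For (d), condition on $\omega$ and $Ua$, which determine $W_{a,i}$. We have $W_{a,i}Ua=0$. For each unit $y\perp a$, the vector $Uy$ is uniform on the unit sphere of $(Ua)^\perp$. Its inner product with a fixed unit vector exceeds $\eta/N$ in absolute value with probability at most $2e^{-(p-1)\eta^2/(2N^2)}$.

Apply this to orthonormal bases of $a^\perp$ and of the range of $W_{a,i}$, and bound the spectral norm by the Frobenius norm. Event (d) then fails with probability at most
$$4N^2(3/\eta)^Ne^{-(p-1)\eta^2/(2N^2)}\le\frac1{16}.$$
The failure probabilities sum to less than one. Fix an outcome satisfying (a)–(d).

**Step 4: comparison with identical records.** Fix $i$, choose $a\in\mathcal V$ with $\|a-a_i\|\le\eta$, and put $v=Ua$. Then
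$$\|v-Ea_i\|\le2\eta,\qquad\|v-e_0\|\le9\delta.$$
Let $P$ project onto $X_{a,i}^\perp$. Define $\widetilde Q_i$ by
$$\widetilde H_j=2I+2i\,vv^\top+PEY_j^iE^\top P,\qquad\widetilde b=v.$$
The last two terms of $\widetilde H_j$ act on orthogonal subspaces, so this is a model. The last term vanishes at every point queried on $I_i(v)$. By induction on the queries,
$$\mathcal A(\widetilde Q_i)=\mathcal A(I_i(v)).\tag{7}$$

Next we compare $\widetilde Q_i$ with $Q_i$. By (c) and (d),
$$\|(I-P)E(I-a_ia_i^\top)\|\le\|E-U\|+\|W_{a,i}U\|+\|(I-a_ia_i^\top)a\|\le3\eta.$$
Put $Y=EY_j^iE^\top$. Since $Y_j^ia_i=0$ and $\|Y_j^i\|\le\kappa/2$,
$$\|Y-PYP\|\le2\|(I-P)Y\|\le3\kappa\eta=3\delta.$$
The rank-one terms of $H_j$ and $\widetilde H_j$ differ by at most $8\eta\le\delta$ for light $j$, and by at most $2$ for heavy $j$. Therefore
$$\|H_j-\widetilde H_j\|\le4\delta+2\cdot\mathbf 1[j\text{ heavy}].$$

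By (a) and Cauchy–Schwarz, $\frac1m\sum_jS_j\le4S$ and $\frac1m\sum_{j\text{ heavy}}S_j\le4S\delta$. Lemma 2 now gives
$$\|\mathcal A(Q_i)-\mathcal A(\widetilde Q_i)\|\le64S(4\delta+2\delta+9\delta+\delta).$$
The Hessians of $I_i(v)$ and $I_i(e_0)$ differ by at most $36\delta$, so it also gives
$$\|\mathcal A(I_i(v))-\mathcal A(I_i(e_0))\|\le64S(36\delta+9\delta+\delta).$$
Together with (7), these imply
$$\|\mathcal A(Q_i)-\mathcal A(I_i(e_0))\|\le3968\,S\delta<\frac1{16}.$$

By (b), the common output in (6) is at distance less than $1/8$ from both $e_0/2$ and $e_0/4$. These points are $1/4$ apart, which is a contradiction. ∎

## B PROOFS FOR SECTION 5

We use three standard facts.

First, $\mu\|w-w'\|\le\|\nabla F(w)-\nabla F(w')\|\le2R$ on $\Theta$. Thus $\Theta$ has diameter at most $n\Delta_*$.

Second, let $x,x'$ minimize differentiable convex functions $g,g'$ over $\Theta$, where $g$ is $\lambda$-strongly convex. The optimality conditions give $\lambda\|x-x'\|^2\le\langle\nabla g(x')-\nabla g'(x'),x'-x\rangle$, so
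$$\lambda\|x-x'\|\le\|\nabla g(x')-\nabla g'(x')\|.\tag{8}$$
In particular, $w^*$ has sensitivity at most $\Delta_*$.

Third, for a convex $\Lambda$-smooth function on $\Theta$, Nesterov's method [22, Theorem 2] has objective error $O(\Lambda\|x_0-x^*\|^2/k^2)$ after $k$ gradient queries in $\Theta$. Under $\lambda$-strong convexity, restarting it halves the distance to $x^*$ every $O(\sqrt{\Lambda/\lambda})$ queries. Distance $\Delta_*/(mn)$ therefore costs $O(\sqrt{\Lambda/\lambda}\log n)$ queries.

### B.1 Proof of Proposition 2

Subproblem $j$ has condition number at most $1+\kappa/j$. The query bound follows from $\sum_j\sqrt{1+\kappa/j}\le m+2\sqrt{m\kappa}$.

Compare two exact sweeps in which the gradients $\nabla f_{B_j}-u_j$ differ by at most $\gamma_j$ on $\Theta$. By (8),
$$j\mu\|w_j-w_j'\|\le(j-1)\mu\|w_{j-1}-w_{j-1}'\|+\gamma_j.$$
Summing gives
$$\|w_m-w_m'\|\le\frac1{m\mu}\sum_j\gamma_j.\tag{9}$$
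Each exact step is nonexpansive in $w_{j-1}$, so the computed sweep ends within $\Delta_*/n$ of the exact one.

For $u_j=0$, replacing a record gives $\gamma_j=2R/\nu$ in one batch and zero in the others. This proves the sensitivity bound.

For $u_j=G_j(w^*)$, the gradient $\nabla f_{B_j}(w^*)-u_j$ equals $\nabla F(w^*)$. The exact sweep then has $w_j=w^*$ for all $j\ge1$. Comparing with this sweep in (9) gives
$$\|\text{Sweep}(u_1,\dots,u_m)-w^*\|\le\frac1{m\mu}\sum_j\|u_j-G_j(w^*)\|+\frac{\Delta_*}n.\tag{10}$$
Finally, $\mathbb E\|G_j(w^*)\|^2\le R^2/\nu$ and $\Delta_*/n\le R/(\mu\sqrt\nu)$. ∎

### B.2 Proof of Lemma 4

By [12], the mean of $\nu$ samples drawn without replacement from a population in $[-a,a]$ exceeds the population mean by more than $sa$ with probability at most $e^{-\nu s^2/2}$.

Take a $(\Delta_*/\nu)$-net of $\Theta$ of size at most $(3n^2)^p$, and a $\frac12$-net of the unit sphere of size at most $5^p$. For net points $w$ and $y$, apply the inequality to the populations
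$$y^\top\nabla f(w^*,d_i)\qquad\text{and}\qquad y^\top\big(\nabla f(w,d_i)-\nabla f(w^*,d_i)\big).$$
Choose $s$ to be a sufficiently large constant times $\sqrt{(p\log n+t)/\nu}$. By a union bound, with probability at least $1-e^{-t}$, every batch and every net point $w$ satisfy
$$\|G_j(w^*)\|\le2sR,\qquad\|G_j(w)-G_j(w^*)\|\le2sL\|w-w^*\|.$$
Since $G_j$ is $2L$-Lipschitz, the second bound extends to all $w\in\Theta$ with right side $(4s+2/\nu)L\max\{\|w-w^*\|,\Delta_*\}$. ∎

We take the constant in $\theta$ to be at least one, so that $\theta\ge n^{-1/2}$.

### B.3 Proof of Proposition 3

The algorithm uses three sweeps and $2m$ further queries. Each update is a convex combination of $x$ and $y$, so it stays in $\Theta$.

**Sensitivity.** Fix the grids and two sequences of batches that differ in one record. Suppose $\|x-x'\|\le s\Delta_*$ before an update.

If $x,x'$ lie in the same cube, both runs use the same $z$. In (9) we may take $\gamma_j=4R/\nu+2R/n$ for the changed batch and $\gamma_j=2R/n$ for the others. Hence $\|y-y'\|\le(3+2/n)\Delta_*\le4\Delta_*$. Clipping is nonexpansive and $|\chi-\chi'|\le s\Delta_*/r$. The new distance is therefore at most
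$$s\Delta_*+2s\Delta_*+(s+4)\Delta_*=(4s+4)\Delta_*.$$

If they lie in different cubes, the segment between them meets a boundary. Then $\chi+\chi'\le s\Delta_*/r$, and the new distance is at most $3s\Delta_*$.

Starting from $s=2$, the two updates give $12$ and then $52$.

**Accuracy.** The assumption on $\nu$ ensures $\vartheta^3n\le1$. Both values of $r$ are at least $\Delta_*$. On the event of Lemma 4, inequality (10) bounds the initial error by $\vartheta n\Delta_*$.

Suppose $\|x-w^*\|\le r$ before an update. Then $\|z-w^*\|\le17p^{3/2}r$, so Lemma 4 and (10) give
$$\|y-w^*\|\le17p^{3/2}\theta r+\Delta_*/n\le\vartheta r.$$
In particular, $\|y-x\|\le2r$ and clipping has no effect.

The grid is independent of $x$, so $\chi<1$ with probability at most $2pr/(32pr)=1/16$. When $\chi=1$, the update replaces $x$ by $y$. The final error is thus at most $\vartheta^3n\Delta_*\le\Delta_*$, except with probability at most $e^{-3}+2/16<1/4$. ∎

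### B.4 Proof of Proposition 4

Each iteration takes $m+O(\sqrt\kappa\log n)$ queries. Let $\theta$ be as in Lemma 4 for the stated $t$. The assumption on $\nu$ ensures $8\theta^3n\le\xi/4$.

**Typical permutations.** The point $w^*$ minimizes $f_{B_1}(w)-G_1(w^*)^\top w$ over $\Theta$. On the event of Lemma 4, inequality (8) and the solver tolerance give
$$\|x_{k+1}-w^*\|\le2\theta\max\{\|x_k-w^*\|,\Delta_*\}.$$
We have $\|x_0-w^*\|\le n\Delta_*$, and $(2\theta)^kn\ge1$ for $k\le2$. Hence $\|x_3-w^*\|\le8\theta^3n\Delta_*\le\xi\Delta_*/4$.

Apply this to two fixed neighbors, whose minimizers are at most $\Delta_*$ apart. With probability at least $1-2e^{-t}$, their outputs satisfy $\Delta\le(1+\xi/2)\Delta_*$.

**All permutations.** Put $s_k=\|x_k-x_k'\|/\Delta_*$. By (8) and the $2L$-Lipschitz property of $G_1$,
$$s_{k+1}\Delta_*\le\frac1\mu\Big(\frac{4R}\nu+\frac{2R}n+2Ls_k\Delta_*\Big)+\frac{2\Delta_*}n.$$
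Thus $s_{k+1}\le4m+2\kappa s_k$. Since $s_0=0$, we always have $\Delta\le28m\kappa^2\Delta_*$.

**Privacy.** With $\sigma=(1+\xi)\sigma_*$, the exponent in (1) is $\beta(\Delta/\Delta_*)^2/(1+\xi)^2$. Since $\big(\frac{1+\xi/2}{1+\xi}\big)^2\le1-\xi/4$, the left side of (1) is at most
$$e^{\beta(1-\xi/4)}+2e^{-t+784\beta m^2\kappa^4}\le e^{\beta(1-\xi/4)}+\frac{\beta\xi}4\le e^\beta.$$
Lemma 1 completes the proof. ∎
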